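# Cutting Prim's Order: A Simpler Proof of the Linear-Space Graph Embedding Theorem of Asano et al.

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asano et al. [2] showed how to embed $n$ objects in a Euclidean space of constant dimension using $O(n)$ space and $O(n^3+n^{3/2}t)$ time, provided that each pairwise dissimilarity can be computed in constant time. Their method forms $O(\sqrt n)$ clusters of size $O(\sqrt n)$ with the largest inter-cluster distance that the size constraint permits. It then applies at most $t$ iterations of least-squares minimization to the cluster centers and to each cluster. We give a simpler proof of this theorem, with the smaller time bound $O(n^2+n^{3/2}t)$. The idea is to list the objects in the order in which Prim's algorithm visits them, and to cut the list repeatedly at the widest gap within reach. Optimality follows from a short induction and the pigeonhole principle. As in [2], the numerical minimization is local, and it involves only the pairs that lie in one cluster or contain a center.

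## 1 Introduction

Let $S$ be a set of $n$ objects with dissimilarities $\delta(p,q)=\delta(q,p)\ge 0$, where $\delta(p,p)=0$. Least-squares multi-dimensional scaling looks for points $x_p\in\mathbb R^d$ that make the squared errors $(\|x_p-x_q\|-\delta(p,q))^2$ small in total. For large $n$, the table of all dissimilarities does not fit in memory. We assume throughout that an entry can instead be computed in constant time when needed, and that $d$ is a constant. Real numbers are stored and manipulated at unit cost.

In this setting, Asano et al. [2, Theorem 4.1] obtain an embedding in $O(n^3+n^{3/2}t)$ time and $O(n)$ space, where $t$ bounds the number of iterations of a numerical minimizer. The core of their proof is the construction of a size-constrained partition with the largest inter-cluster distance [2, Theorem 3.6].

### Contribution

We prove both theorems from scratch, with $n^2$ in place of $n^3$.

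The clustering in [2] visits all pairs in order of increasing dissimilarity and merges clusters whenever their sizes allow it. That proof has to enumerate the pairs in sorted order without storing them, which causes the cubic term. It also has to recover a path of short edges by recursion through the history of the merges.

Our clustering works on a single list. Each gap in the list has a width, and a partition that separates two neighbors in the list has inter-cluster distance at most the width between them. If clusters hold at most $M$ objects, every partition must separate the neighbors at one of any $M$ consecutive gaps. Cutting at the widest of these gaps therefore loses nothing. This argument needs no sorting, spanning tree, paths, or search for a threshold. It uses neither the triangle inequality nor distinct dissimilarities.

Our partition may differ from the one in [2], but it is optimal for the same criterion. The energies that we then minimize are those of [2].

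### Organization

Section 2 discusses earlier work and the ideas taken from it. Section 3 constructs the partition, and Section 4 derives the embedding theorem. Section 5 concludes.

## 2 Related Work

### 2.1 Clustering with Size Constraints

The inter-cluster distance is also called the *split* or *spacing*. For a prescribed number of clusters of unrestricted size, single linkage maximizes it, and single linkage can be read off a minimum spanning tree [5].

Apart from [2], the closest work is that of Hansen, Jaumard and Musitu [7], who maximize the split under an upper bound on the weight of each cluster. They report NP-hardness when the number of clusters is constrained, and a $\Theta(n^2)$ algorithm when it is free. (We rely here on the abstract of [7].) Quadratic time for this kind of clustering is thus not new, and our contribution is the short argument. Laber and Murtinho [9] treat lower bounds on cluster sizes by packing single-linkage clusters into groups.

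The standard route to a quadratic bound builds a minimum spanning tree and shows that, below each threshold, it has the same components as the complete graph. One then sorts the tree edges and merges components until one would become too large. Section 3 uses none of these steps.

### 2.2 Prim's Order

The order in Section 3, and the array that computes it, come from Prim's algorithm [12]. Single-linkage clusters are known to be intervals of this order; see Havens et al. [8] and Müllner [11]. Lemma 3.1 is a form of that fact, which we prove directly. Its induction is modeled on the one that Stoer and Wagner [13] use for minimum cuts. We have not seen the rule of cutting at the widest of the next $M$ gaps elsewhere.

### 2.3 Multi-Dimensional Scaling

The scheme of embedding first the centers and then the clusters, and the energies it uses, are due to Asano et al. [2]. Lemma 4.1 is also known. It is the one-point version of de Leeuw's majorization [3], used by Gansner, Koren and North [4], in the geometric form given by Agarwal, Phillips and Venkatasubramanian [1]. Hangan, Kobourov and Miller [6] study stochastic methods that likewise compute dissimilarities on demand.

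## 3 Clustering

The *inter-cluster distance* $D_{int}(\mathcal P)$ of a partition $\mathcal P$ of $S$ is the smallest dissimilarity between objects in different clusters. It is $\infty$ if there is only one cluster.

Fix $m\ge1$ and $c\ge2$, and put $M=\lfloor cm\rfloor$. As in [2], a partition *satisfies the size constraint on $m$* if every cluster has at most $cm$ objects and at most one cluster has $m$ objects or fewer. It is *farthest* if it maximizes $D_{int}$ among such partitions.

### 3.1 Ordering the Objects

Choose $v_1\in S$ arbitrarily. For $j=1,\dots,n-1$, let $v_{j+1}$ be a remaining object nearest to the set $\{v_1,\dots,v_j\}$, breaking ties arbitrarily. Call its distance to that set the *gap* $g_j$. By this choice,

$$g_j=\min_{a\le j}\delta(v_a,v_{j+1})=\min_{a\le j<b}\delta(v_a,v_b).\tag{1}$$

**Lemma 3.1** *If a partition $\mathcal Q$ of $S$ puts $v_j$ and $v_{j+1}$ in different clusters, then $g_j\ge D_{int}(\mathcal Q)$.*

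**Proof:** We use induction on $j$. Let $v_{i+1},\dots,v_j$ be the longest run that ends at $v_j$ and lies in one cluster of $\mathcal Q$. For $i<a\le j$, the objects $v_a$ and $v_{j+1}$ are in different clusters, so $\delta(v_a,v_{j+1})\ge D_{int}(\mathcal Q)$. If $i>0$, then $\mathcal Q$ separates $v_i$ from $v_{i+1}$, so for $a\le i$ we get $\delta(v_a,v_{j+1})\ge g_i\ge D_{int}(\mathcal Q)$ from (1) and the induction hypothesis. Now take the minimum over all $a\le j$. □

### 3.2 Size-constrained Farthest Partition

Algorithm Cut-and-merge$(m)$ has three steps.

1. **Order.** Compute the list $v_1,\dots,v_n$ and its gaps.
2. **Cut.** Set $i=0$. While $n-i>M$, choose $j\in\{i+1,\dots,i+M\}$ with the largest $g_j$, cut the list between $v_j$ and $v_{j+1}$, and set $i=j$. The resulting pieces are the initial clusters.
3. **Merge.** While two clusters each have at most $m$ objects, replace them by their union.

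**Lemma 3.2** *The partition $\mathcal P$ returned by Cut-and-merge$(m)$ satisfies the size constraint on $m$. Moreover, $D_{int}(\mathcal P)\ge D_{int}(\mathcal Q)$ for every partition $\mathcal Q$ whose clusters have at most $cm$ objects.*

**Proof:** A piece has at most $M\le cm$ objects, and a union has at most $2m\le cm$. Step 3 stops only when at most one cluster has $m$ objects or fewer. Hence the size constraint holds.

Consider a round of Step 2. The $M+1$ objects $v_{i+1},\dots,v_{i+M+1}$ do not fit in one cluster of $\mathcal Q$, so $\mathcal Q$ separates two consecutive ones. By Lemma 3.1, one of $g_{i+1},\dots,g_{i+M}$ is at least $D_{int}(\mathcal Q)$, and therefore so is the gap at which we cut. Any two objects in different clusters of $\mathcal P$ lie on opposite sides of some cut. By (1), their dissimilarity is at least $D_{int}(\mathcal Q)$. □

For Step 1, we store with each unlisted object its distance to the set of listed objects. One scan finds the next object, and a second scan updates these values. The algorithm thus consists of $n$ insertions into the list, fewer than $n$ cuts, and fewer than $n$ unions. Each takes $O(n)$ time by scanning a constant number of arrays of length $n$. We have proved the following.

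**Theorem 3.3** *Given $m\ge1$, $c\ge2$, and $n$ objects with symmetric dissimilarities computable in constant time, Cut-and-merge$(m)$ finds a farthest partition satisfying the size constraint on $m$ in $O(n^2)$ time and $O(n)$ space.*

## 4 Graph Embedding

Fix a constant $c\ge2$ and run Cut-and-merge$(\sqrt n)$. Its clusters $C_1,\dots,C_k$ have at most $c\sqrt n$ objects each. At least $k-1$ of them have more than $\sqrt n$ objects, so $k<\sqrt n+1$.

In each cluster, choose as *center* an object whose largest dissimilarity within the cluster is smallest. Trying all candidates takes $O(\sum_i|C_i|^2)=O(n^{3/2})$ time. Let $C_0$ be the set of centers.

For disjoint sets $F$ of free objects and $A$ of fixed objects, define

$$E_{F,A}=\sum_{p\in F}\ \sum_{q\in F\cup A}\bigl(\|x_p-x_q\|-\delta(p,q)\bigr)^2 .\tag{2}$$

The *embedding algorithm* now performs $k+1$ stages, each of which numerically minimizes (2) over the points of $F$.

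- Stage $0$ has $F=C_0$ and $A=\emptyset$. Its energy is twice the least-squares energy of the centers.
- Stage $i$, for $1\le i\le k$, has $F=C_i\setminus C_0$ and $A=C_0$. Its energy is the one in Equation (6) of [2].

Each object is free in exactly one stage. As in [2], *numerically minimizing* means running a local iterative method, and $t$ denotes the largest number of iterations in any stage. To keep the proof self-contained, we describe one such method.

To *move* $p\in F$, consider each $q\in(F\cup A)\setminus\{p\}$ and put

$$y_q=x_q+\delta(p,q)\,u_q,$$

where $u_q$ is the unit vector from $x_q$ toward $x_p$, or any unit vector if the two points coincide. Replace $x_p$ by the weighted mean of the $y_q$, with weights $w_q=2$ for $q\in F$ and $w_q=1$ for $q\in A$. If there is no such $q$, leave $x_p$ in place. One iteration moves each $p\in F$ in turn.

**Lemma 4.1** *An iteration strictly decreases $E_{F,A}$ unless no point changes position. In that case the gradient of $E_{F,A}$ with respect to the free points is zero, if it exists.*

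**Proof:** With $x$ in place of $x_p$, the terms of (2) that involve $p$ add up to

$$f(x)=\sum_q w_q\bigl(\|x-x_q\|-\delta(p,q)\bigr)^2 .$$

Let $h(x)=\sum_q w_q\|x-y_q\|^2$. Since $\|y_q-x_q\|=\delta(p,q)$, the triangle inequality in $\mathbb R^d$ gives $f\le h$. The choice of $u_q$ gives $f(x_p)=h(x_p)$. The weighted mean $y$ is the unique minimizer of $h$, so if $y\ne x_p$, then

$$f(y)\le h(y)<h(x_p)=f(x_p).$$

If $y=x_p$, then both $h$ and $h-f$ are minimal at $x_p$, so $\nabla f(x_p)=0$ whenever this gradient exists. □

In every stage, $|F|$ and $|A|$ are $O(\sqrt n)$. An iteration therefore takes $O(|F|(|F|+|A|))=O(n)$ time, and it stores only a running sum besides the coordinates. The $k+1$ stages take $O(n^{3/2}t)$ time in total and $O(n)$ space.

This count does not depend on the particular minimizer. Each energy has $O(n)$ terms, each involving two points, and the same is true of the upper bounds on the energies used in [2]. Values and gradients can thus be accumulated in $O(n)$ time. So the count also covers the limited-memory quasi-Newton method [10] chosen in [2], at a bounded number of evaluations per iteration. The starting positions may be arbitrary, or may come from any rule that takes $O(n^2)$ total time and $O(n)$ space.

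Adding the cost of the clustering from Theorem 3.3 gives Theorem 4.1 of [2], with $n^2$ in place of $n^3$.

**Theorem 4.2** *Let $S$ be a set of $n$ objects with symmetric nonnegative dissimilarities computable in constant time, and let $d$ be a constant. The embedding algorithm finds a farthest partition satisfying the size constraint on $\sqrt n$. It embeds $S$ in $\mathbb R^d$ by numerically minimizing the sum of squared embedding errors (2), first for the centers and then for each cluster with the centers fixed. It uses $O(n^2+n^{3/2}t)$ time and $O(n)$ space, where $t$ is the largest number of iterations in any of these minimizations.*

As in [2], the energies omit pairs of non-centers from different clusters, and no global minimum is guaranteed. To include all pairs, one can continue with $F=S$ and $A=\emptyset$. Lemma 4.1 still applies and the space remains $O(n)$, while each such iteration takes $O(n^2)$ time.

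## 5 Conclusions and Future Work

A farthest size-constrained partition can be found by ordering the objects once, cutting at the widest gap within reach, and merging small pieces. When dissimilarities can be computed in constant time, this gives the embedding theorem of [2] with a shorter proof and a quadratic clustering step.

Step 3 may merge the small clusters in any order. This choice does not affect Theorems 3.3 and 4.2, but it may affect the embedding error in practice, which we have not measured. The question raised in [2] of obtaining provably low distortion in linear space is not addressed here.
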